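# Adaptive Multi-Level Monte Carlo Metamodeling Without Pathwise Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic simulation metamodeling seeks the expected output of a simulation as a function of $d$ input parameters. Rosenbaum and Staum showed that multi-level Monte Carlo attains mean integrated squared error $\epsilon^2$ with $\mathcal O(\epsilon^{-2})$, $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$, or $\mathcal O(\epsilon^{-d})$ simulation runs for $d=1$, $d=2$, or $d\ge3$. They assumed finite variance and Lipschitz sample paths with a square-integrable Lipschitz constant, and they left discontinuous output open. We prove the same three bounds assuming only that the output has a square-integrable supremum and that its expected oscillation over a set is at most proportional to the set's diameter. Sample paths may jump at unknown locations. The procedure chooses its runs adaptively and obeys a deterministic budget. For black-box simulation on a cube, all three bounds are optimal under our assumptions, whereas any design fixed in advance needs order $\epsilon^{-(d+2)}$ runs in the worst case. We also find the exact order of the complexity when the condition on the supremum is replaced by a uniform bound on $p$th moments, for every $p>1$.

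## 1 Introduction

A stochastic simulation turns an input $\theta\in\Theta\subset\mathbb R^d$ and a stream of random numbers $\omega$ into an output $Y(\theta,\omega)$. A metamodel is an approximation of the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$, and it is commonly judged by its mean integrated squared error (MISE). Standard Monte Carlo uses order $\epsilon^{-(d+2)}$ runs to reach MISE $\epsilon^2$ for a Lipschitz response surface. Building on Heinrich and Sindambiwe (1999) and Heinrich (2001), Rosenbaum and Staum (2017, Theorem 1) showed that multi-level Monte Carlo (MLMC) lowers this to the order of

$$
\Gamma_d(\epsilon)=\begin{cases}\epsilon^{-2}, & d<2,\\ \epsilon^{-2}\log^2\epsilon^{-1}, & d=2,\\ \epsilon^{-d}, & d>2.\end{cases}
$$

They derive the conditions of that theorem by assuming that the sample path $Y(\cdot,\omega)$ has a Lipschitz constant $\kappa(\omega)$ with $\mathbb E[\kappa^2]<\infty$. This excludes counts, indicators of missed deadlines, fixed charges, and digital payoffs. They name discontinuous output as an important direction for further work.

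We replace pathwise continuity by the condition

$$
\mathbb E\Big[\sup_{\theta\in A}Y(\theta)-\inf_{\theta\in A}Y(\theta)\Big]\le K\operatorname{diam}A\qquad\text{for all nonempty }A\subset\Theta. \tag{1}
$$

It holds for Lipschitz paths with $\mathbb E[\kappa]<\infty$, for monotone paths with a Lipschitz mean, and for many threshold indicators (Appendix A). For bounded output satisfying (1), the general MLMC theorem (Giles, 2015) gives cost $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ if $d=1$ and $\mathcal O(\epsilon^{-(d+1)})$ if $d\ge2$.

Our first contribution is an adaptive procedure that removes this loss. Under (1) and $\mathbb E[\sup_\theta Y(\theta)^2]<\infty$, it uses $\mathcal O(\Gamma_d(\epsilon))$ runs. Both hypotheses follow from the assumptions of Rosenbaum and Staum, so their rates extend to a much larger class of simulations.

Our second contribution is a set of lower bounds showing that the procedure is optimal and that no fixed design can match it for $d\ge 2$. The table gives the worst-case number of runs on $[0,1]^d$ when the simulation is a black box.

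| Output satisfies (1) and has | Any fixed design (lower bound) | Adaptive design (exact order) |
|---|---|---|
| bounded values | $\epsilon^{-(d+1)}$ | $\Gamma_d(\epsilon)$ |
| a square-integrable supremum | $\epsilon^{-(d+2)}$ | $\Gamma_d(\epsilon)$ |
| bounded second moments | $\epsilon^{-(d+2)}$ | $\epsilon^{-\max\{d,3\}}$ |

Section 2 describes the procedure. Section 3 states the assumptions and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 lists open questions. Appendix A gives examples, and Appendix B compares our results and techniques with earlier work.

## 2 Adaptive Multi-Level Monte Carlo Metamodeling

### 2.1 Motivation

Suppose the output is an indicator that jumps across a random surface. On a grid of spacing $h$, the difference between consecutive MLMC levels has variance of order $h$, compared with $h^2$ for Lipschitz output. However, the surface meets only a fraction of order $h$ of the cells. If we could simulate in those cells alone, the product of cost and variance would be the same as for Lipschitz output.

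The obstacle is that we do not know which cells these are. A cell can look constant at every point tried and still contain a small region where the output differs.

We therefore look for jumps at random and compensate for those we miss. Suppose a test detects variation in a cell with unknown probability $\rho$. After a detection, we repeat the test until it succeeds again. The number of repetitions is an unbiased estimator of $1/\rho$, and we explore the cell that many times. This has large variance when $\rho$ is small, but in that case the squared norm of the correction needed in the cell is also of order at most $\rho$. The two effects cancel.

### 2.2 The Method

Let $\nu$ be the uniform probability measure on $\Theta$, and write $|Q|=\nu(Q)$. Take finite measurable partitions $\mathcal P_0=\{\Theta\},\mathcal P_1,\dots,\mathcal P_L$, each refining its predecessor, where $L\ge1$. Cells of measure zero are discarded. The *children* of $Q\in\mathcal P_\ell$ are the cells of $\mathcal P_{\ell+1}$ inside it, and $\deg Q$ is their number. Choose intensities $\lambda_0\ge\dots\ge\lambda_{L-1}>0$ and put $q_\ell=\lambda_{\ell+1}/\lambda_\ell$.

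**Binary functions.** Fix a measurable $g:\Theta\to\{0,1\}$. A *trial* in $Q$ evaluates $g$ at two new independent uniform points of $Q$. It *succeeds* if the values differ. For $Q\in\mathcal P_\ell$ with $\ell<L$, the following recursive routine returns a random function $S_Q$.

1. Make trials in $Q$ up to and including the first success. Let $G$ be their number.
2. Return the sum $S_Q$ of $G$ independent copies of
$$
T_Q=\sum_{Q'}\big(g(\xi_{Q'})-g(\xi_Q)\big)1_{Q'}+\frac1{q_\ell}\sum_{Q'}I_{Q'}S_{Q'}. \tag{2}
$$

The sums in (2) run over the children of $Q$, and $\xi_R$ denotes a new uniform point of $R$. For each child $Q'$, we make one trial in $Q'$ with probability $q_\ell$. If that trial is made and succeeds, we set $I_{Q'}=1$ and call the routine to get $S_{Q'}$. Otherwise $I_{Q'}=0$ and there is no call. All random choices are independent. If $\ell=L-1$, the second sum is omitted.

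**One replication.** Take a new stream $\omega$ and let $f=Y(\cdot,\omega)$. Evaluate $f$ at two independent uniform points of $\Theta$, and let $J=[\min,\max)$ be the interval between the two values. Generate a Poisson process $\Pi$ of rate $\lambda_0$ on $J$. For each $a\in\Pi$, independently run the routine on $\Theta$ with $g^a=1\{f>a\}$, obtaining $S^a_\Theta$. The replication returns

$$
X=\frac1{\lambda_0}\sum_{a\in\Pi}S^a_\Theta. \tag{3}
$$

Each evaluation of $g^a$ is one simulation run. All runs within a replication use the common stream $\omega$.

**The metamodel.** Start $M$ independent replications with a shared budget of $n$ runs. Advance them in rounds, giving one run per round to each unfinished replication. Stop when all have finished, or just before the first round that would exceed the budget. Let $\mathcal U$ be the set of unfinished replications, and define

$$
\hat\mu=\frac1M\sum_{i=1}^M Y(\xi_i,\tilde\omega^i)+\frac1M\sum_{i\notin\mathcal U}X_i. \tag{4}
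$$

The first term is a constant baseline, computed from new uniform points $\xi_i$ and new streams $\tilde\omega^i$. The total number of runs never exceeds $M+n$.

## 3 Theoretical Analysis

### 3.1 Stochastic Simulation Metamodeling

**Assumption 1** The domain $\Theta\subset\mathbb R^d$ is compact and has positive volume.

The output $Y:\Theta\times\Omega\to\mathbb R$ is jointly measurable, and each $Y(\theta)$ is integrable. Let $\omega^1,\omega^2,\dots$ be independent streams. A *run* selects a pair $(\theta,j)$ and observes $Y(\theta,\omega^j)$. The simulation is a black box, meaning that a procedure learns about a stream only through these outputs.

A procedure may be randomized and may select each run using earlier outputs. It has a *fixed design* if it selects all its runs before seeing any output. Like Rosenbaum and Staum, we measure cost by the number of runs.

Write $\|\cdot\|$ for the norm of $L_2(\nu)$, so that $\mathrm{MISE}=\mathbb E\|\hat\mu-\mu\|^2$. Normalizing the measure changes MISE only by a constant factor. For a random function $T$, put $\operatorname{Var}[T]=\mathbb E\|T-\mathbb ET\|^2$. Distances in $\Theta$ are measured in the maximum norm.

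### 3.2 Simulation Output

Let $\operatorname{osc}(A)=\sup_AY-\inf_AY$. If a supremum is not measurable, its expectation is understood as an outer expectation, and the proofs apply to a measurable majorant.

**Assumption 2** There is a constant $K$ with $\mathbb E[\operatorname{osc}(A)]\le K\operatorname{diam}A$ for all nonempty $A\subset\Theta$.

**Assumption 3** $\mathbb E[\sup_{\theta\in\Theta}Y(\theta)^2]<\infty$.

If the paths are Lipschitz, then $\operatorname{osc}(A)\le\kappa\operatorname{diam}A$ and $\sup|Y|\le|Y(\theta_0)|+\kappa\operatorname{diam}\Theta$ for any $\theta_0\in\Theta$. Thus finite variance and $\mathbb E[\kappa^2]<\infty$ imply both assumptions.

Let $N_\ell$ be the number of cells in $\mathcal P_\ell$. The analysis uses positive numbers $\delta_\ell$ and $V$ such that

$$
\max_{Q\in\mathcal P_\ell}\mathbb E[\operatorname{osc}(Q)]\le\delta_\ell,\qquad \mathbb E[\operatorname{osc}(\Theta)^2]\le V,\qquad \operatorname{Var}[Y(\xi)]\le V, \tag{5}
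$$

where $\xi$ is uniform on $\Theta$ and independent of the stream.

### 3.3 Bias

Let $P_L$ be the operator that replaces a function by its average on each cell of $\mathcal P_L$. If $\theta,\theta'\in Q$, then $|\mu(\theta)-\mu(\theta')|\le\mathbb E[\operatorname{osc}(Q)]$. Hence

$$
\|\mu-P_L\mu\|\le\delta_L. \tag{6}
$$

It remains to bound the error of $\hat\mu$ as an estimator of $P_L\mu$.

### 3.4 Variance and Cost

Fix a binary function $g$, and let $g_Q$ be its average over $Q$. A trial in $Q$ succeeds with probability $\rho_Q=2g_Q(1-g_Q)$. Call $Q$ *mixed* if $\rho_Q>0$. Define $F_Q=(P_Lg-g_Q)1_Q$. By Jensen's inequality,

$$
\|F_Q\|^2\le\int_Q(g-g_Q)^2\,\mathrm d\nu=\tfrac12\rho_Q|Q|. \tag{7}
$$

We have $F_Q=0$ if $Q$ is not mixed or if $Q\in\mathcal P_L$. For a cell at a level $\ell<L$,

$$
F_Q=\sum_{Q'}(g_{Q'}-g_Q)1_{Q'}+\sum_{Q'}F_{Q'}. \tag{8}
$$

Let $\mathcal M_k(Q)$ be the set of mixed cells of $\mathcal P_k$ contained in $Q$.

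**Proposition 1** If $Q\in\mathcal P_\ell$ is mixed and $\ell<L$, then $\rho_Q\mathbb E[S_Q]=F_Q$, and

$$
v_Q:=\rho_Q\,\mathbb E\|S_Q\|^2\le2\sum_{k=\ell}^{L-1}\frac{\lambda_\ell}{\lambda_k}\sum_{R\in\mathcal M_k(Q)}|R|,
$$

$$
t_Q:=\rho_Q\,\mathbb E[\operatorname{cost}(S_Q)]\le6\sum_{k=\ell}^{L-1}\frac{\lambda_k}{\lambda_\ell}\sum_{R\in\mathcal M_k(Q)}\deg R .
$$

*Proof.* We use downward induction on $\ell$. When $\ell=L-1$, the sums over mixed children below are omitted.

We have $\mathbb P(I_{Q'}=1)=q_\ell\rho_{Q'}$, so almost surely the routine is called only on mixed children. For a mixed child, the term $q_\ell^{-1}I_{Q'}S_{Q'}$ has mean $F_{Q'}$ by the induction hypothesis, and its mean squared norm is $v_{Q'}/q_\ell$. Equation (8) now gives $\mathbb E[T_Q]=F_Q$.

The first sum in (2) is supported on $Q$ and bounded by 1 in absolute value. That sum and the individual terms of the second sum are independent, so

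$$
\operatorname{Var}[T_Q]\le|Q|+q_\ell^{-1}\sum_{Q'\text{ mixed}}v_{Q'} .
$$

The geometric variable $G$ is independent of the copies of $T_Q$. It satisfies $\mathbb E[G]=1/\rho_Q$ and $\mathbb E[G^2]\le2/\rho_Q^2$. Therefore $\rho_Q\mathbb E[S_Q]=F_Q$ and

$$
\mathbb E\|S_Q\|^2=\mathbb E[G]\operatorname{Var}[T_Q]+\mathbb E[G^2]\,\|F_Q\|^2 .
$$

Multiplying by $\rho_Q$ and applying (7) gives

$$
v_Q\le\operatorname{Var}[T_Q]+\frac{2\|F_Q\|^2}{\rho_Q}\le2|Q|+q_\ell^{-1}\sum_{Q'\text{ mixed}}v_{Q'}. \tag{9}
$$

Each of the $G$ trials costs two runs. Apart from its recursive calls, each copy of $T_Q$ costs $1+\deg Q$ runs for the first sum and at most $2\deg Q$ runs for trials in children. Thus

$$
t_Q\le3+3\deg Q+q_\ell\sum_{Q'\text{ mixed}}t_{Q'}\le6\deg Q+q_\ell\sum_{Q'\text{ mixed}}t_{Q'}. \tag{10}
$$

Substituting the induction hypothesis and $q_\ell=\lambda_{\ell+1}/\lambda_\ell$ into (9) and (10) completes the proof. □

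Both bounds are additive over mixed cells. After integration over thresholds, they will therefore involve only first moments of the oscillations. Define

$$
\Sigma=\sum_{\ell=0}^{L-1}\delta_\ell\sqrt{N_{\ell+1}},\qquad \lambda_\ell=\frac{4\Sigma}{V\sqrt{N_{\ell+1}}},\qquad \bar c=2+\frac{24\Sigma^2}{V}. \tag{11}
$$

These intensities are nonincreasing because the partitions are nested.

**Proposition 2** Under (5) and (11), the replication (3) satisfies

$$
\mathbb E[X]=P_L\mu-\int\mu\,\mathrm d\nu,\qquad \mathbb E\|X\|^2\le V,\qquad \mathbb E[\operatorname{cost}(X)]\le\bar c .
$$

*Proof.* Condition on the path $f$, which is almost surely bounded. Let $\rho^a,F^a,v^a,t^a$ be the quantities of Proposition 1 for $g^a$ and the cell $\Theta$.

A threshold $a$ belongs to $J$ exactly when $g^a$ differs at the two initial points. Hence $\mathbb P(a\in J\mid f)=\rho^a$. By Fubini's theorem, $\Pi$ almost surely contains no point with $\rho^a=0$. We restrict the integrals below to $\{a:\rho^a>0\}$.

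A cell $R$ can be mixed for $g^a$ only if $\inf_Rf\le a<\sup_Rf$. These thresholds have Lebesgue measure $\operatorname{osc}(R)$. Integrating the bounds of Proposition 1 therefore gives

$$
\frac1{\lambda_0}\int v^a\,\mathrm da\le2\sum_{k<L}\frac1{\lambda_k}\sum_{R\in\mathcal P_k}|R|\operatorname{osc}(R),\qquad
\lambda_0\int t^a\,\mathrm da\le6\sum_{k<L}\lambda_k\sum_{R\in\mathcal P_k}\deg R\,\operatorname{osc}(R). \tag{12}
$$

We have $\sum_{R\in\mathcal P_k}|R|=1$ and $\sum_{R\in\mathcal P_k}\deg R=N_{k+1}$. So the expectations of the two right sides are at most

$$
2\sum_{k<L}\frac{\delta_k}{\lambda_k}=\frac V2\qquad\text{and}\qquad6\sum_{k<L}\lambda_k\delta_kN_{k+1}=\frac{24\Sigma^2}V. \tag{13}
$$

Given $f$ and $J$, the sum in (3) is compound Poisson. Thus

$$
m:=\mathbb E[X\mid f,J]=\int_J\frac{F^a}{\rho^a}\,\mathrm da,\qquad
\operatorname{Var}[X\mid f,J]=\frac1{\lambda_0}\int_J\frac{v^a}{\rho^a}\,\mathrm da,
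$$

and the conditional expected cost is $2+\lambda_0\int_J(t^a/\rho^a)\,\mathrm da$. Averaging over $J$ cancels the denominators $\rho^a$. By (12) and (13), the expected cost is at most $\bar c$, and $\mathbb E\|X-m\|^2\le V/2$.

The length of $J$ is at most $\operatorname{osc}(\Theta)$. The Cauchy–Schwarz inequality and (7) give

$$
\mathbb E\big[\|m\|^2\mid f\big]\le\operatorname{osc}(\Theta)\int\frac{\|F^a\|^2}{\rho^a}\,\mathrm da\le\tfrac12\operatorname{osc}(\Theta)^2 .
$$

Hence $\mathbb E\|X\|^2=\mathbb E\|X-m\|^2+\mathbb E\|m\|^2\le V$.

Finally, $f(\theta)-f(\theta')=\int_{\mathbb R}(g^a(\theta)-g^a(\theta'))\,\mathrm da$. Averaging $\theta$ over a cell of $\mathcal P_L$ and $\theta'$ over $\Theta$ shows that

$$
\mathbb E[X\mid f]=\int F^a\,\mathrm da=P_Lf-\int f\,\mathrm d\nu .
$$

Taking expectations gives the stated mean. □

The cost of a replication may be heavy-tailed, and discarding unfinished replications introduces bias. The next lemma shows that advancing them in rounds affects the error bound only by a constant factor.

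**Lemma 1** Suppose the $M$ replications are independent and identically distributed, with $\mathbb E\|X\|^2\le V$ and expected cost at most $\bar c$, where $\bar c\ge1$. If the budget is $n=8M\bar c$, then

$$
\mathbb E\Big\|\frac1M\sum_{i\notin\mathcal U}X_i-\mathbb E[X]\Big\|^2\le\frac{16V}M .
$$

*Proof.* Let $X_i$ and $C_i$ be the output and cost that replication $i$ would have if it were completed. Let $U$ be the size of $\mathcal U$.

Suppose $U\ge k\ge4$, and let $t$ be the first round not carried out. Then $t\ge2$ because $n\ge M$. Also,

$$
U(t-1)\le n<\sum_j\min\{C_j,t\}.
$$

The first inequality gives $t\le2n/k$. With $y_j=\min\{kC_j/(2n),1\}$, the second then gives $\sum_jy_j>k/2$. Consequently, for every $i$,

$$
\sum_{j\ne i}y_j>k/2-1\ge k/4 .
$$

The sum on the left is independent of $X_i$. Moreover, $\sum_j\mathbb E[y_j]\le k/16$, and $e^y\le1+2y$ on $[0,1]$. Markov's inequality yields

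$$
\mathbb P(U\ge k\mid X_i)\le e^{-k/4}\prod_{j\ne i}(1+2\mathbb E[y_j])\le e^{-k/8}.
$$

It follows that $\mathbb E[U\mid X_i]\le3+\sum_{k\ge4}e^{-k/8}<9$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big\|\sum_{i\in\mathcal U}X_i\Big\|^2\le\sum_{i=1}^M\mathbb E\big[U\|X_i\|^2\big]\le9MV .
$$

The average of all $M$ replications has root mean squared error at most $\sqrt{V/M}$. Removing the unfinished ones adds at most $3\sqrt{V/M}$. □

**Proposition 3** Suppose (5) holds, $\epsilon^2\le V$, and $\delta_L\le\epsilon/2$. Use (11), $M=\lceil100V\epsilon^{-2}\rceil$, and $n=8M\bar c$. Then the metamodel (4) has MISE at most $\epsilon^2$, and its number of runs never exceeds

$$
101\,(17V+192\Sigma^2)\,\epsilon^{-2}. \tag{14}
$$

*Proof.* The baseline estimates $\int\mu\,\mathrm d\nu$ with mean squared error at most $V/M$. By (6), Proposition 2, Lemma 1, and the triangle inequality,

$$
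\sqrt{\mathrm{MISE}}\le\delta_L+5\sqrt{V/M}\le\epsilon .
$$

The cost is at most $M+n=M(17+192\Sigma^2/V)$, and $M\le101V\epsilon^{-2}$. □

The usual MLMC cost bound contains a sum like $\Sigma$, formed from the standard deviations of the level differences. In (14), mean oscillations take their place. For a jump, this replaces $h^{1/2}$ by $h$.

### 3.5 Computational Complexity

We use the parameters of Rosenbaum and Staum. Suppose an infinite sequence of nested partitions satisfies the following conditions, with $s>1$ and $\alpha,\gamma,b,c>0$:

1. $\mathbb E[\operatorname{osc}(Q)]\le bs^{-\alpha\ell}$ for all $Q\in\mathcal P_\ell$.
2. $N_\ell\le cs^{\gamma\ell}$.

Put $\phi=\gamma/(2\alpha)$. Under Assumptions 1 and 2, we may intersect $\Theta$ with the dyadic subcubes of a bounding cube. This gives $s=2$, $\alpha=1$, and $\gamma=d$, so $\phi=d/2$.

**Theorem 1** Suppose Conditions 1 and 2 hold.

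(a) Under Assumption 3, MISE at most $\epsilon^2$ is attained within a deterministic budget of

- $\mathcal O(\epsilon^{-2})$ runs if $\phi<1$,
- $\mathcal O(\epsilon^{-2}\log^2\epsilon^{-1})$ runs if $\phi=1$,
- $\mathcal O(\epsilon^{-2\phi})$ runs if $\phi>1$.

(b) Suppose instead that $\sup_\theta\mathbb E|Y(\theta)|^p\le m_p$ for some $p\in(1,\infty)$ and $m_p\in(0,\infty)$. Let $\tau=2+1/(p-1)$. Then a deterministic budget of $\mathcal O(\epsilon^{-\max\{2\phi,\tau\}})$ runs suffices.

The procedure and the implied constants depend on $Y$ only through the constants in Conditions 1 and 2 and the assumed moment bound.

*Proof.* Take $\delta_\ell=bs^{-\alpha\ell}$, and let $L\ge1$ be the smallest level with $\delta_L\le\epsilon/2$. Then $s^{\alpha L}=\mathcal O(\epsilon^{-1})$ and

$$
\Sigma\le b\sqrt{cs^\gamma}\sum_{\ell<L}s^{\alpha(\phi-1)\ell}.
$$

This is $\mathcal O(1)$, $\mathcal O(\log\epsilon^{-1})$, or $\mathcal O(\epsilon^{1-\phi})$ in the three cases. Any positive $V\ge4\mathbb E[\sup Y^2]$ satisfies (5), so Proposition 3 proves (a).

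For (b), let $B=(2m_p/\epsilon)^{1/(p-1)}$ and $Y_B=\max\{-B,\min\{Y,B\}\}$. The means of $Y$ and $Y_B$ differ by at most $m_pB^{1-p}=\epsilon/2$ at every point. Truncation does not increase any oscillation, so $Y_B$ satisfies Condition 1.

The oscillation of $Y_B$ over $\Theta$ is at most $2B$ and has mean at most $b$, so its second moment is at most $2Bb$. Also, $\mathbb E[Y_B(\xi)^2]\le Bm_p^{1/p}$. Thus $Y_B$ satisfies (5) with $V=B\max\{2b,m_p^{1/p}\}$. Applying Proposition 3 to $Y_B$ with tolerance $\epsilon/2$ gives cost

$$
\mathcal O\big(B\epsilon^{-2}+\Gamma_{2\phi}(\epsilon)\big)=\mathcal O\big(\epsilon^{-\max\{2\phi,\tau\}}\big),
$$

because $\tau>2$. □

**Remark 1** For $d\ge3$, Assumptions 1 and 2 and bounded second moments already give $\mathcal O(\epsilon^{-d})$. More generally, this bound holds whenever $p\ge(d-1)/(d-2)$. For $d\ge4$, the variance may therefore be infinite.

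## 4 Lower Bounds

Throughout this section, $\Theta=[0,1]^d$. Among the fields satisfying Assumption 2 with $K=1$, define the following classes:

- $\mathcal Y_p$, for $1<p<\infty$, consists of those with $\sup_\theta\mathbb E|Y(\theta)|^p\le1$.
- $\mathcal Y_\infty$ consists of those with $|Y|\le1$.
- $\mathcal Y_*$ consists of those with $\mathbb E[\sup Y^2]\le1$.

Put $\tau=2+1/(p-1)$, with $\tau=2$ if $p=\infty$. From now on, $c$ and $C$ denote positive constants that depend only on $d$ and $p$ and may change between occurrences. It suffices to construct fields that belong to a class after division by such a constant.

### 4.1 Hidden Bumps

Daubechies (1988) constructed a compactly supported $C^1$ function whose dyadic dilates and integer translates form an orthogonal basis of $L_2(\mathbb R)$. Shift it by an integer, compress it by an integer factor, and normalize its height. The result is a nonzero Lipschitz function $\psi$, supported in $[0,1]$, such that $|\psi|\le1$ and the functions $\psi(2^kx-j)$ are mutually orthogonal.

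For a dyadic cube $Q=2^{-k}(j+[0,1)^d)$, put $\Psi_Q(\theta)=\prod_i\psi(2^k\theta_i-j_i)$. These *bumps* are mutually orthogonal. Each vanishes outside $Q$, has Lipschitz constant at most $C2^k$, and satisfies $\|\Psi_Q\|^2=c_0|Q|$ for a constant $c_0>0$.

Fix $B>0$, $\pi\in(0,1/2]$, an integer $m\ge0$, and a random family $\mathcal R$ of disjoint dyadic cubes drawn from a fixed finite collection. The *candidates* in $R\in\mathcal R$ are its $2^{dm}$ subcubes $m$ generations below it. Given $\mathcal R$, each $R$ independently is empty with probability $1-\pi$. Otherwise, one uniformly chosen candidate in $R$ is *occupied*. Define

$$
Y=B\sum_{Q\text{ occupied}}\sigma_Q\Psi_Q, \tag{15}
$$

where the signs $\sigma_Q\in\{-1,1\}$ are independent of each other and of everything else.

Let $\pi_Q$ be the probability that $Q$ is occupied. For the cubes with $\pi_Q>0$, put

$$
\beta_Q=B\pi_Q|Q|^{1/2},\qquad W=\sum_Q\beta_Q,\qquad\beta_*=\min_Q\beta_Q .
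$$

**Lemma 2** For every procedure using at most $n$ runs, there are distributions of the signs in (15) for which

$$
\mathrm{MISE}\ge c\min\Big\{W\beta_*,\ \frac{2^{dm}W^2}{\pi n}\Big\}.
$$

*Proof.* We use Assouad's method. Let $\mathbb E[\sigma_Q]=z_Q\eta_Q$, where $z_Q\in\{-1,1\}$ is unknown and $\eta_Q\in(0,1/2]$ will be chosen below.

Give the procedure extra information. It learns $\mathcal R$ for every stream in advance. A run in a candidate reveals whether that candidate is occupied and, if so, its sign. This information determines the original output. Call a run a *hit on $Q$* if it reveals $\sigma_Q$ in some stream for the first time, and let $H_Q$ count these hits.

A hit can occur only in an unexamined candidate of a cube $R$ where no occupied candidate has yet been found. If $i$ candidates of $R$ have been examined in that stream, the conditional probability of a hit is

$$
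\frac{\pi2^{-dm}}{1-i\pi2^{-dm}}\le2\pi2^{-dm}.
$$

Hence, for every $z$,

$$
\sum_Q\mathbb E_z[H_Q]\le H:=2\pi2^{-dm}n. \tag{16}
$$

Flipping $z_Q$ changes the conditional law of an answer only through the sign revealed at a hit on $Q$. By the chain rule, the Kullback–Leibler divergence between the two laws of the whole record is

$$
\mathbb E_z[H_Q]\,\eta_Q\log\frac{1+\eta_Q}{1-\eta_Q}\le3\eta_Q^2\,\mathbb E_z[H_Q].
$$

By Pinsker's inequality and $\sqrt x\le(1+x)/2$, their total variation distance is at most $\frac12+\eta_Q^2\mathbb E_z[H_Q]$. Now draw $z$ uniformly, and let $\bar H_Q$ be the average of $\mathbb E_z[H_Q]$. Any guess of $z_Q$ is wrong with probability at least $\frac12(\frac12-\eta_Q^2\bar H_Q)$.

The coefficient of $\mu$ along $\Psi_Q/\|\Psi_Q\|$ is $\sqrt{c_0}\,\beta_Q\eta_Qz_Q$. Guess $z_Q$ by the sign of the corresponding coefficient of $\hat\mu$. By Bessel's inequality, the MISE averaged over $z$ is at least

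$$
\frac{c_0}2\sum_Q\beta_Q^2\eta_Q^2\Big(\frac12-\eta_Q^2\bar H_Q\Big).
$$

Choose $\eta_Q^2=t/\beta_Q$ with $t=\frac14\min\{\beta_*,W/H\}$, which ensures $\eta_Q\le1/2$. By (16), the last expression is at least

$$
\frac{c_0}2\Big(\frac{tW}2-t^2H\Big)\ge\frac{c_0tW}8. \qquad\square
$$

We also need an oscillation bound. A set of diameter $r$ meets at most $(r/w+2)^d$ dyadic cubes of side $w$. Each of their bumps oscillates on that set by at most $C\min\{1,r/w\}$. Suppose all cubes of side $w$ have the same occupation probability $\pi_Q$. Then their total contribution to the mean oscillation of (15) is at most

$$
CB\pi_Q\big(r/w+(r/w)^d\big). \tag{17}
$$

### 4.2 Optimality

**Theorem 2** As $\epsilon\to0$, the smallest deterministic budget that guarantees MISE at most $\epsilon^2$ has exact order

- $\Gamma_d(\epsilon)$ over $\mathcal Y_\infty$ and over $\mathcal Y_*$,
- $\epsilon^{-\max\{d,\tau\}}$ over $\mathcal Y_p$, for $1<p<\infty$.

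*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, we apply Lemma 2 to three constructions. Note that $\mathcal Y_\infty$ is contained in all the other classes.

*Small bumps everywhere.* Let $\mathcal R$ consist of all dyadic cubes of side $w$. Take $m=0$, $\pi=1/2$, and $B=w$. The paths are bounded by 1 and have Lipschitz constant at most $C$. Here $\beta_Q=w^{1+d/2}/2$ and $W=w^{1-d/2}/2$, so

$$
\mathrm{MISE}\ge c\min\{w^2,\ w^{2-d}/n\}.
$$

Taking $w=1$ gives $c/n$. Taking $w$ of order $n^{-1/d}$ gives $cn^{-2/d}$. Thus every class requires $n\ge c\epsilon^{-\max\{2,d\}}$.

*One rare, tall bump.* Suppose $p<\infty$. Let $\mathcal R$ consist of the unit cube, and take $N=2^{dm}$, $B=N^{1/(p-1)}$, and $\pi=1/(2B)$. Then $\mathbb E|Y(\theta)|^p\le B^p\pi/N=1/2$. With $w=2^{-m}$ we have $B\pi_Q=w^d/2$, so (17) is at most $Cr$ for $r\le1$. Here $\beta_Q=N^{-3/2}/2$ and $W=N^{-1/2}/2$, so

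$$
\mathrm{MISE}\ge c\min\{N^{-2},\ N^{1/(p-1)}/n\}.
$$

Taking $N$ of order $n^{1/\tau}$ gives $cn^{-2/\tau}$. Thus $\mathcal Y_p$ requires $n\ge c\epsilon^{-\tau}$.

*Bumps accumulating near a random line.* Suppose $d=2$. Fix an integer $\Lambda\ge1$, and let $\zeta$ be uniform on $[0,1)$. For $k=1,\dots,\Lambda$, let $D_k$ be the sibling of the dyadic interval of length $2^{-k}$ that contains $\zeta$. These intervals are disjoint. Let $\mathcal R$ consist of the squares of side $2^{-k}$ that tile $D_k\times[0,1)$, for all these $k$.

Take $B=1$ and $\pi=1/2$, and choose $m$ with $\Lambda\le2^m<2\Lambda$. Then $|Y|\le1$. A dyadic square of side $w=2^{-k-m}$ is occupied with probability

$$
\pi_Q=\tfrac12\,2^{-k}4^{-m}=\tfrac12\,2^kw^2 .
$$

Let $A$ have diameter $r$. The strips with $2^{-k}\le r$ lie within distance $2r$ of the line $\theta_1=\zeta$. Their union meets $A$ with probability at most $5r$, so together they contribute at most $10r$ to $\mathbb E[\operatorname{osc}(A)]$. By (17), the other strips contribute at most

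$$
C\sum_{k\le\Lambda:\ 2^k<1/r}\big(2^{-m}r+2^kr^2\big)\le3Cr .
$$

Hence Assumption 2 holds with a constant independent of $\Lambda$.

For each $k$, there are $w^{-2}$ squares with $\beta_Q=2^kw^3/2$, and they contribute $2^{-m}/2$ to $W$. Thus $W=\Lambda2^{-m}/2\ge1/4$ and $\beta_*=4^{-\Lambda}8^{-m}/2$. Lemma 2 gives

$$
\mathrm{MISE}\ge c\min\{4^{-\Lambda}\Lambda^{-3},\ \Lambda^2/n\}.
$$

For large $n$, the choice $\Lambda=\lfloor\frac14\log_2n\rfloor$ makes this at least $c(\log n)^2/n$. We already know that $n\ge c\epsilon^{-2}$, so $\mathcal Y_\infty$ requires $n\ge c\epsilon^{-2}\log^2\epsilon^{-1}$. □

**Remark 2** The supremum inside the expectation in (1) is essential. Suppose we assume only $|Y|\le1$ and $\mathbb E|Y(\theta)-Y(\theta')|\le C\|\theta-\theta'\|_\infty$. The first construction satisfies these conditions with $B=1$ and $\pi=w/2$. Lemma 2 then gives $\mathrm{MISE}\ge c\min\{w^2,w^{1-d}/n\}$. Taking $w$ of order $n^{-1/(d+1)}$ shows that even adaptive procedures need order $\epsilon^{-(d+1)}$ runs.

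### 4.3 Fixed Designs

**Theorem 3** For small $\epsilon$, a procedure with a fixed design needs at least $c\epsilon^{-(d+\tau-1)}$ runs to guarantee MISE at most $\epsilon^2$ over $\mathcal Y_p$, for $1<p\le\infty$. Over $\mathcal Y_*$, it needs at least $c\epsilon^{-(d+2)}$ runs.

*Proof.* For a dyadic side length $w$, put $B=w^{2-\tau}$ and $\pi=w/B$. Let

$$
Y=BI\sum_Qz_Q\Psi_Q,
$$

where the sum runs over the dyadic cubes of side $w$, the $z_Q$ are unknown signs, and $I$ is a Bernoulli variable with mean $\pi$.

The mean Lipschitz constant is at most $CB\pi/w=C$. If $p<\infty$, then $\mathbb E[\sup|Y|^p]\le B^p\pi=1$. If $p=\infty$, then $|Y|\le1$. After rescaling, the field therefore belongs to $\mathcal Y_p$, and for $p=2$ it also belongs to $\mathcal Y_*$. Before rescaling, its mean is $w\sum_Qz_Q\Psi_Q$.

Draw $z$ uniformly and condition on the design. Let $n_Q$ be the number of runs in $Q$. With probability at least $1-\pi n_Q$, all those runs use streams with $I=0$. On that event, $z_Q$ remains uniform given the data. By Bessel's inequality, the average MISE is at least

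$$
c_0w^{2+d}\sum_Q(1-\pi n_Q)\ge c_0w^2\big(1-nw^{d+\tau-1}\big).
$$

Choose the largest dyadic $w$ with $nw^{d+\tau-1}\le1/2$. The bound becomes $cn^{-2/(d+\tau-1)}$. □

## 5 Future Research

Our results concern orders of complexity. We have not optimized the constants in (14) or tested the procedure numerically. A practical version should estimate the $\delta_\ell$ and $V$, for which we assume known bounds.

The logarithmic lower bound in Theorem 2 uses fields whose Lipschitz constants grow with the budget. It does not decide whether $\log^2\epsilon^{-1}$ is necessary in the smaller class of Rosenbaum and Staum.

It would also be useful to treat uniform error, and to allow simulation runs that have their own discretization bias.

## A Applicability

On $\Theta=[0,1]^d$, Assumption 2 holds in each of the following cases.

1. **Integrable Lipschitz constants.** If the paths are Lipschitz with $\mathbb E[\kappa]<\infty$, take $K=\mathbb E[\kappa]$.

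2. **Monotone output.** Suppose the paths are nondecreasing in each coordinate and $\mu$ has Lipschitz constant $K$. Let $\theta^-$ and $\theta^+$ be the extreme corners of the smallest closed box containing $A$. Then $\operatorname{osc}(A)\le Y(\theta^+)-Y(\theta^-)$, whose mean is at most $K\operatorname{diam}A$. Assumption 3 follows from finite variance at the two extreme corners of $\Theta$.

3. **Threshold indicators.** Let $Y(\theta)=1\{Z(\theta)>0\}$, where $Z$ has Lipschitz paths with an integrable constant $\kappa$. Suppose that, given $\kappa$, each $Z(\theta)$ has a density bounded by $D$. Fix $\theta\in A$. Then $Y$ can vary on $A$ only if $|Z(\theta)|\le\kappa\operatorname{diam}A$, so $K=2D\,\mathbb E[\kappa]$ works.

Assumption 2 is preserved by sums, maxima, Lipschitz transformations, and products of bounded fields. It thus covers, for example, a Lipschitz operating cost plus fixed penalties triggered by thresholds of the third kind. The procedure does not need to know such a decomposition.

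## B Relation to Previous Research

**MLMC metamodeling.** Rosenbaum and Staum (2017) state their theorem under abstract bias and variance conditions, which they verify under their Assumptions 1–4. Their fourth assumption makes the level-$\ell$ design an $\mathcal O(s^{-\alpha\ell})$-net of $\Theta$. On a domain of positive volume, this forces $\phi\ge d/2$. Theorem 1(a) therefore recovers all their MLMC rates under those assumptions. We do not claim to cover every other way of meeting their abstract conditions, such as higher-order smoothness. Rosenbaum and Staum (2013) treat Hölder continuity. The extension to variance functions by Zhang and Chen (2025) retains pathwise Lipschitz continuity.

**Parametric integration.** Heinrich and Sindambiwe (1999), Heinrich (2001), and Daun and Heinrich (2014) study integrands with classical or weak derivatives. The closest precedent for our comparison of designs is Heinrich (2023). He proved that adaptivity gives a polynomial gain for parametric integration from $W_p^r$ to $L_q$ in cases with $2<p<q$. Heinrich (2024) obtains a gain for scalar means under mixed norms, using pilot samples to allocate effort. Our gain occurs for $L_2$ error, with no smoothness in $\omega$ and with jumps in $\theta$.

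**Discontinuities in MLMC.** Giles (2023) surveys this subject. Giles et al. (2015) and Krumscheid and Nobile (2018) estimate distribution functions by smoothing or integrating a known step function. Elfverson et al. (2016) and Haji-Ali et al. (2022) refine a sample when an underlying quantity is near a known threshold. Giles and Haji-Ali (2022) branch the paths of a diffusion. These methods use access to the mechanism that produces the jump, whereas ours sees only the final output.

**Techniques.** Conditions like (1) are familiar from bracketing arguments for empirical processes (Andrews, 1994). Refining a tree near a boundary appears in Castro et al. (2005) and Bernard et al. (2021). Sampling further around a detection and correcting for the selection is the principle of adaptive cluster sampling (Thompson, 1990). Estimating a reciprocal probability by a waiting time comes from inverse sampling (Haldane, 1945). Random continuation with compensating weights is used by Knuth (1975) and Rhee and Glynn (2015). Glynn and Heidelberger (1990) study the bias caused by a simulation budget. For Assouad's method, see Tsybakov (2009), and see Arias-Castro et al. (2013) for its use with adaptive measurements. To our knowledge, the estimator (2)–(4), the bound (14), and Theorems 1–3 are new.
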